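# Bayesian Optimization Meets the Bayes-Optimal Policy: The Computational Price of Early Stopping under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian optimization algorithm that can stop training runs early must decide both what to train and for how long. We determine how closely a polynomial-time algorithm can approach the Bayes-optimal solution of this joint problem. The setting is a finite domain, a known Gaussian process prior with bounded variances on learning curves of $N$ epochs, and Gaussian noise of fixed variance.

Suppose that some policy attains expected simple regret $S$ with $B$ epochs. We give a polynomial-time greedy algorithm that attains regret $\tilde O(S)+\varepsilon$ with $\tilde O(B\omega)$ epochs, where
$$\omega=\min\{B,\;N,\;\sqrt N/\varepsilon\}.$$
Under the strongish planted clique hypothesis, no polynomial-time algorithm can replace $\omega$ by $\omega^{1-\delta}$ in any regime where $B$ and $1/\varepsilon$ are positive powers of $N$. The hard priors have monotone and bounded learning curves with high probability. For unrestricted Gaussian priors, the exponent $1/2$ is also optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

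## 1. Introduction

The first epochs of a training run often predict its final accuracy. Many hyperparameter optimization methods use this to save computation (Swersky et al., 2014; Domhan et al., 2015; Li et al., 2017). The BO-BOS algorithm of Dai et al. (2019) gives the idea a decision-theoretic form. Bayesian optimization (BO) with GP-UCB (Srinivas et al., 2010) selects a configuration, and Bayesian optimal stopping (BOS) decides when to abandon it.

The purpose of BO-BOS is to save epochs, but its regret bound counts iterations. Its no-regret theorem also requires early stopping to be switched off after finitely many of them. Moreover, its stopping rule is designed for a test within one run, which does not make the whole search optimal. The natural benchmark is the policy that makes all selection and stopping decisions Bayes-optimally. How many more epochs than this policy must a tractable algorithm spend?

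Earlier guarantees address other questions or restricted priors:

- Streeter (2019) derives Bayes-optimal early stopping for independent, identically distributed runs.
- Multi-fidelity bounds are stated in terms of information gain (Kandasamy et al., 2017), or for unstructured arms at asymptotically high confidence (Poiani et al., 2024).
- Hennig et al. (2026) bound the cost of prior-guided successive halving. Vu et al. (2026) bound the loss from expected-improvement stopping in freeze-thaw BO.
- Chawla et al. (2023) compete with optimal adaptive policies in correlated Pandora's box problems, for explicit scenario distributions and mixtures of product distributions.

To our knowledge, no published algorithm for BO with early stopping is provably competitive with the Bayes-optimal policy under every Gaussian process (GP) prior.

This paper gives such an algorithm (Section 3), together with matching conditional lower bounds (Section 4). Two consequences stand out. At fixed accuracy, the price of tractability is at most about $\sqrt N$, and it is achieved without monitoring a run while it trains. In the other direction, the entire benefit of early stopping can be computationally out of reach. There are priors on which $\sqrt N$ epochs suffice in total, yet a polynomial-time algorithm needs almost the $N$ epochs of a complete run.

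Our proofs use several existing ideas, which we credit where they appear. The main one is the revealment argument of Schramm & Steif (2010), which we use to replace an arbitrary adaptive policy by a fixed list of runs.

## 2. Background and Problem Formulation

### 2.1. Bayesian Optimization with Early Stopping

Let $\mathcal X$ be a finite set of at least two configurations. Let $f([x,n])$ be the validation accuracy of $x$ after $n\in\{1,\dots,N\}$ epochs. We assume that $f$ is a GP with known, arbitrary mean and covariance, and that $\operatorname{Var}f([x,n])\le1$. Write $F(x)\triangleq f([x,N])$ and $x^*\triangleq\operatorname{argmax}_xF(x)$, with ties broken in a fixed order.

A *run* $(x,\ell)$ costs $\ell$ epochs. It reveals $f([x,n])$ for $n=1,\dots,\ell$, each with independent $\mathcal N(0,\sigma^2)$ noise. The noise level $\sigma>0$ is fixed, and constants may depend on it. A *design* $D$ is a multiset of runs, and $|D|$ is its total cost.

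### 2.2. The Bayes-Optimal Policy

A *policy* decides after every epoch what to do next. It may start, pause, resume, abandon or repeat runs, and it may randomize. It ends by recommending some $\hat x\in\mathcal X$, which need not have been trained to completion. Its *regret* is $\mathbb E[F(x^*)-F(\hat x)]$, where the expectation includes the prior.

Let $S^*(B)$ be the infimum of the regret over all policies that use at most $B$ epochs. For an integer $B\ge1$ and $\varepsilon\in(0,1/2]$, define
$$L\triangleq\log(|\mathcal X|/\varepsilon),\qquad \omega\triangleq\min\{B,\;N,\;\sqrt N/\varepsilon\}.$$

An algorithm with a budget of $T$ epochs is *polynomial-time* if it uses $\mathrm{poly}(|\mathcal X|,N,T,1/\varepsilon)$ arithmetic operations and random draws. Complexity assumptions are understood in the same model of computation.

## 3. The BO-RR Algorithm

In iteration $t$, let $p_t$ be the posterior distribution of $x^*$. Let $d_t(x,x')$ be the posterior standard deviation of $F(x)-F(x')$. We measure the remaining uncertainty by the *radius*
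$$\Psi_t\triangleq\min_{c\in\mathcal X}\Psi_t(c),\qquad \Psi_t(c)\triangleq\sum_xp_t(x)\,d_t(x,c).$$

Let $d_t^D$ be the standard deviation after also observing a design $D$. It does not depend on the observed values, so it can be computed in advance. The *gain* of $D$ relative to an anchor $c$ is
$$G_t(D;c)\triangleq\sum_xp_t(x)\,\big[d_t(x,c)-d_t^D(x,c)\big].$$

BO by radius reduction (BO-RR) chooses configurations and stopping epochs together by maximizing the gain per epoch. Dividing by cost is common in multi-fidelity BO (Wu et al., 2019), and designing for differences between candidates is standard in linear bandits (Soare et al., 2014).

**Algorithm 1: BO-RR** (input: the prior, a budget $T$ and an accuracy $\varepsilon$)

1. While fewer than $T/2$ epochs have been spent:
   - Estimate $p_t$ from $\lceil(2|\mathcal X|T/\varepsilon)^4\rceil$ posterior samples. Use the estimate $\hat p_t$ in place of $p_t$ in the next two steps.
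   - Choose an anchor $c_t$ that minimizes $\Psi_t(c)$.
   - Consider all single runs $(x,\ell)$ and all pairs $\{(x,N),(c_t,N)\}$ that cost at most $T/2$. Choose a $D_t$ among them that maximizes $G_t(D;c_t)/|D|$.
   - Execute $D_t$ and update the posterior.
2. Recommend a maximizer of the posterior mean of $F$.

The algorithm is polynomial-time, spends at most $T$ epochs, and does not need to know $B$.

## 4. Theoretical Analysis

Our first result compares BO-RR with the Bayes-optimal policy for the same prior.

**Theorem 1.** *There is a constant $C_0$, depending only on $\sigma$, with the following property. For every prior in Section 2.1, every $B\ge1$, every $\varepsilon\in(0,1/2]$ and every*
$$T\ \ge\ C_0\,L^{14}\,B\,\omega,$$
*the regret of BO-RR is at most $C_0L\,S^*(B)+\varepsilon$.*

In particular, the regret is at most $2\varepsilon$ whenever $S^*(B)\le\varepsilon/(C_0L)$.

The square root comes from a trade-off. Split the information in each run at a signal-to-noise level $s$. Below this level, runs complement each other by a factor of at most about $s$, so choosing them one at a time loses only that factor. Above it, $B$ epochs can measure only $B/s$ directions. Complete runs can learn each such direction directly at a cost of about $N/\varepsilon^2$. The two losses, $s$ and $N/(s\varepsilon^2)$, balance at $s=\sqrt N/\varepsilon$.

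To show that this balance cannot be improved, we use the strongish planted clique hypothesis.

**Assumption 1** (Manurangsi et al., 2021). *For some $\gamma\in(0,1/2)$, no randomized algorithm running in time $m^{o(\log m)}$ distinguishes the random graph $G(m,1/2)$ from the same graph with a planted clique of size $\lceil m^\gamma\rceil$, with success probability at least $2/3$ in both cases.*

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $\alpha,\eta>0$, $\delta\in(0,1)$ and an integer $C\ge1$. Set $B=\lceil N^\alpha\rceil$ and $\varepsilon=N^{-\eta}$. For every polynomial-time algorithm, there are priors with arbitrarily large $N$ such that:*

1. *$S^*(B)\le\varepsilon L^{-C}$;*
2. *the algorithm has regret greater than $2\varepsilon$ with $T=\lceil L^CB\,\omega^{1-\delta}\rceil$ epochs;*
3. *with probability at least $1-1/N$, all learning curves are nondecreasing and lie in $[0,1]$.*

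Each of the three terms in $\omega$ is therefore necessary. The third property is the shape assumption of Dai et al. (2019). Taking $\alpha=1/2$ gives the separation between $\sqrt N$ and almost $N$ epochs described in Section 1.

If the curves need not be monotone, the exponent $1/2$ is optimal under a worst-case assumption.

**Theorem 3.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\delta\in(0,1/2)$ and an integer $C\ge1$. For every polynomial-time algorithm, there are priors with arbitrarily large $N$, and values of $B$ and $\varepsilon$, such that $S^*(B)\le\varepsilon L^{-C}$ but the algorithm has regret greater than $2\varepsilon$ with $T=\lceil(L/\varepsilon)^CB\,N^{1/2-\delta}\rceil$ epochs.*

These lower bounds are related to the hardness of variable selection (Natarajan, 1995; Foster et al., 2015). In our setting, measurement precision is paid for in epochs. A tight reduction must therefore control the precision it uses, and it must also exclude adaptive policies.

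## 5. Conclusion

Under Assumption 1, the worst-case overhead of polynomial-time BO with early stopping is $\min\{B,N,\sqrt N/\varepsilon\}$ up to subpolynomial factors, in the sense of Theorems 1 and 2. This is a complexity classification. The constants and the power of $L$ are large, and we make no empirical claim for BO-RR. The hard priors are specially constructed, so the overhead may be much smaller for stationary kernels or the Freeze-Thaw kernel. It also remains open whether Theorem 1 extends to a GP conditioned on monotonicity.

## References

- Arora, Babai, Stern & Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*.
- Chatterjee (2014). *Superconcentration and Related Topics*. Springer.
- Chawla, Gergatsouli, McMahan & Tzamos (2023). Approximating Pandora's box with correlations. arXiv:2108.12976.
- Dai, Yu, Low & Jaillet (2019). Bayesian optimization meets Bayesian optimal stopping. *ICML*.
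- Dinur & Steurer (2014). Analytical approach to parallel repetition. *STOC*.
- Domhan, Springenberg & Hutter (2015). Speeding up automatic hyperparameter optimization of deep neural networks by extrapolation of learning curves. *IJCAI*.
- Foster, Karloff & Thaler (2015). Variable selection is hard. *COLT*.
- Guruswami, Lee & Razborov (2010). Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*.
- Hennig, Brandt, Fehring, Hammer, Lindauer & Wever (2026). Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866.
- Kandasamy, Dasarathy, Schneider & Póczos (2017). Multi-fidelity Bayesian optimisation with continuous approximations. *ICML*.
- Laekhanukit (2014). Parameters of two-prover-one-round game and the hardness of connectivity problems. *SODA*.
- Li, Jamieson, DeSalvo, Rostamizadeh & Talwalkar (2017). Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*.
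- Manurangsi, Rubinstein & Schramm (2021). The strongish planted clique hypothesis and its consequences. *ITCS*.
- Natarajan (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*
- Poiani, Degenne, Kaufmann, Metelli & Restelli (2024). Optimal multi-fidelity best-arm identification. arXiv:2406.03033.
- Schoenberg (1938). Metric spaces and positive definite functions. *Trans. AMS*.
- Schramm & Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. Math.*
- Soare, Lazaric & Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- Srinivas, Krause, Kakade & Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Streeter (2019). Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285.
- Swersky, Snoek & Adams (2014). Freeze-thaw Bayesian optimization. arXiv:1406.3896.
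- Vu, Choi, Ravindran & Fu (2026). Certified look-ahead beyond expected-improvement for cost-aware freeze-thaw Bayesian optimization. arXiv:2610.42085.
- Wu, Toscano-Palmerin, Frazier & Wilson (2019). Practical multi-fidelity Bayesian optimization for hyperparameter tuning. *UAI*.

## A. Proof of Theorem 1

Every posterior is again a GP with variances at most one. Sections A.1 to A.3 concern one such GP, so we omit the index $t$.

### A.1. Relating Regret to the Radius

Write $f([x,n])=\mathbb Ef([x,n])+\langle\phi_{x,n},\theta\rangle$, where $\theta$ is a standard Gaussian vector and $|\phi_{x,n}|\le1$. Put $\phi_x\triangleq\phi_{x,N}$, so that $d(x,x')=|\phi_x-\phi_{x'}|\le2$.

We include in $\theta$ a separate noise coordinate for each of the first $B$ observations of each $[x,n]$. Every observation is then an affine function of $\theta$. For a design $D$ with $|D|\le B$, let $\Pi_D$ be the orthogonal projection onto the span of its observation vectors. Observing $D$ reduces the variance of $\langle v,\theta\rangle$ by $|\Pi_Dv|^2$.

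Set $\Lambda\triangleq c_0\sqrt L$, where the absolute constant $c_0$ is large enough that
$$\Lambda\ge32,\qquad \zeta\triangleq2|\mathcal X|^2e^{-\Lambda^2/2}\le10^{-14}\varepsilon\Lambda^{-6}.$$
Suppose that $v$ is chosen, possibly depending on $\theta$, from a fixed family of at most $|\mathcal X|^2$ vectors of norm at most two. A standard normal variable $Z$ satisfies $\mathbb E(|Z|-\Lambda)^+\le e^{-\Lambda^2/2}$. Summing this bound over the family gives
$$\mathbb E|\langle v,\theta\rangle|\le\Lambda\,\mathbb E|v|+\zeta.\tag{1}$$
Take $v=\phi_{x^*}-\phi_c$ for an optimal anchor $c$. Since $\mathbb E\langle\phi_c,\theta\rangle=0$, we obtain
$$\mathbb EF(x^*)-\max_x\mathbb EF(x)\le\mathbb E\langle\phi_{x^*},\theta\rangle\le\Lambda\Psi+\zeta.\tag{2}$$

A small radius thus implies small regret. The first lemma shows that a recommendation with small regret must be close to $x^*$. It uses a Gaussian perturbation of the kind studied by Chatterjee (2014).

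**Lemma 1.** *Let $\hat x$ have any joint distribution with $\theta$, and let $r=\mathbb E[F(x^*)-F(\hat x)]$. For $0<\kappa\le1/10$,*
$$\mathbb E\,d(\hat x,x^*)\le4\Lambda r/\kappa+4\kappa\Psi+\zeta.$$

*Proof.* Put $b=\kappa/\Lambda$, $a=\sqrt{1-b^2}$ and $v=\phi_{\hat x}-\phi_{x^*}$. Let $Z$ be a standard Gaussian vector independent of $(\theta,\hat x)$. Let $F'$ be the objective obtained by replacing $\theta$ with $a\theta+bZ$. Comparing only $x^*$ and $\hat x$ gives
$$\max F'\ge F'(x^*)+b\langle v,Z\rangle^+-[F(x^*)-F(\hat x)]-(1-a)|\langle v,\theta\rangle|.$$
We have $\mathbb E\max F'=\mathbb EF(x^*)$ and $\mathbb EF'(x^*)=\mathbb EF(x^*)-(1-a)\mathbb E\langle\phi_{x^*},\theta\rangle$. Take expectations and use $1-a\le b^2$, (1) and (2):
$$\frac{b}{\sqrt{2\pi}}\,\mathbb E|v|\le r+b^2\big(\Lambda\Psi+\Lambda\mathbb E|v|+2\zeta\big).$$
The claim follows because $1/\sqrt{2\pi}-\kappa\ge1/4$ and $8b\le1$. □

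### A.2. From Adaptive Policies to Fixed Designs

Let $\mathcal T$ be the transcript of a policy with budget $B$, including its internal randomness. Let $\Pi_{\mathcal T}$ be the projection for the design that it ends up executing. Each measurement is chosen using only earlier observations. By induction on the measurements, conditioning on $\mathcal T$ therefore fixes $\Pi_{\mathcal T}\theta$ and leaves the orthogonal component standard Gaussian.

For an independent standard Gaussian vector $Z$, a projection $\Pi$ and $\rho\in(0,1)$, define
$$\theta^\Pi\triangleq(I-\Pi)\theta+\Pi Z,\qquad\theta^\rho\triangleq\rho\theta+\sqrt{1-\rho^2}\,Z.$$
The next lemma adapts the argument of Schramm & Steif (2010) to Gaussian linear measurements. The variance of a vector means the sum of its coordinate variances.

**Lemma 2.** *Let $g(\theta)$ be a square-integrable vector, let $k_0\ge1$ be an integer, and put $\rho=e^{-1/k_0}$. Then*
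$$\operatorname{Var}\mathbb E[g\mid\mathcal T]\le k_0\max_{|D|\le B}\mathbb E|g(\theta)-g(\theta^{\Pi_D})|^2+2\,\mathbb E|g(\theta)-g(\theta^\rho)|^2.$$

*Proof.* Let $g=\sum_kg_k$ be the decomposition by Hermite degree, and let $\|\cdot\|$ be the $L^2$ norm. For a fixed $\Pi$, put $E_\Pi g=\mathbb E[g\mid(I-\Pi)\theta]$. This operator maps each Hermite degree into itself, so
$$\sum_k\big(\|g_k\|^2-\|E_\Pi g_k\|^2\big)=\tfrac12\,\mathbb E|g(\theta)-g(\theta^\Pi)|^2.\tag{3}$$

Choose orthonormal coordinates $y$ on the range of $\Pi$ and $z$ on its complement. In terms of multi-indices $i$ and $j$,
$$g_k=\sum_{|i|+|j|=k}\hat g_{ij}H_i(y)H_j(z).$$
For every fixed $y$, the component of degree $k$ in $z$ consists of the terms with $i=0$. This component is $E_\Pi g_k$, whatever the value of $y$. Hence, for $k\ge1$,
$$\operatorname{Var}(g_k\mid\mathcal T)\ge\|E_\Pi g_k\|^2\big|_{\Pi=\Pi_{\mathcal T}}.$$
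The law of total variance and (3) now give
$$\sum_{k\ge1}\|\mathbb E[g_k\mid\mathcal T]\|^2\le\tfrac12\max_{|D|\le B}\mathbb E|g(\theta)-g(\theta^{\Pi_D})|^2.$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\mathbb E[g\mid\mathcal T]\le2k_0\sum_{k=1}^{k_0}\|\mathbb E[g_k\mid\mathcal T]\|^2+2\sum_{k>k_0}\|g_k\|^2.$$
Finally, $\mathbb E|g(\theta)-g(\theta^\rho)|^2=2\sum_k(1-\rho^k)\|g_k\|^2\ge\sum_{k>k_0}\|g_k\|^2$. □

We can now extract an informative fixed design from any successful policy.

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $\Psi\ge\varepsilon/(4\Lambda)$ and that some policy with budget $B$ has regret at most $\Psi/(10^4\Lambda)$. Then some design $D$ with $|D|\le B$ satisfies*
$$\mathbb E|\Pi_D(\phi_{x^*}-\phi_0)|\ge c_1L^{-3}\Psi$$
*for every fixed vector $\phi_0$ of norm at most one.*

*Proof.* The square root of a Euclidean metric is Euclidean (Schoenberg, 1938). There are therefore vectors $\Gamma_x$ with $|\Gamma_x-\Gamma_{x'}|^2=d(x,x')$. Put $g=\Gamma_{x^*}$. Its variance is half the expected $d$-distance between two independent copies of $x^*$, so it is at least $\Psi/2$. The recommendation $\hat x$ is determined by $\mathcal T$, and hence
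$$\mathbb E\,d(\hat x,x^*)=\mathbb E|\Gamma_{\hat x}-g|^2\ge\Psi/2-\operatorname{Var}\mathbb E[g\mid\mathcal T].$$
Take $k_0=\lceil2\cdot10^4\Lambda^2\rceil$. Let $x^D$ and $x^\rho$ be the maximizers under $\theta^{\Pi_D}$ and $\theta^\rho$. Lemma 2 gives
$$\Psi/2\le\mathbb E\,d(\hat x,x^*)+2\,\mathbb E\,d(x^\rho,x^*)+k_0\max_{|D|\le B}\mathbb E\,d(x^D,x^*).\tag{4}$$

Let $\theta'$ be either perturbation, with objective $F'$ and maximizer $x'$. The pair $(\theta,\theta')$ is exchangeable, so $\mathbb EF(x')=\mathbb EF'(x^*)$. The regret of $x'$ therefore equals $\mathbb E\langle\phi_{x^*},\theta-\mathbb E[\theta'\mid\theta]\rangle$. By (1) and (2), the two regrets satisfy
$$r_\rho\le\frac{\Lambda\Psi+\zeta}{k_0}\le\frac{\Psi}{10^4\Lambda},\qquad r_D\le\Lambda\,\mathbb E|\Pi_D(\phi_{x^*}-\phi_0)|+\zeta.\tag{5}$$

Lemma 1 with $\kappa=1/100$ bounds both $\mathbb E\,d(\hat x,x^*)$ and $\mathbb E\,d(x^\rho,x^*)$ by $\Psi/10$. By (4), some $D$ then has $\mathbb E\,d(x^D,x^*)\ge\Psi/(5k_0)$. Apply Lemma 1 to $x^D$ with $\kappa=1/(40k_0)$. This gives $r_D\ge\Psi/(2000k_0^2\Lambda)$. Since $\zeta$ is at most half of this lower bound, (5) yields
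$$\mathbb E|\Pi_D(\phi_{x^*}-\phi_0)|\ge\frac{\Psi}{4000k_0^2\Lambda^2}\ge c_1L^{-3}\Psi.\qquad\square$$

### A.3. Lower Bound on the Gain per Epoch

The design in Lemma 3 may be hard to find. The next lemma replaces it by one of the options that BO-RR examines.

**Lemma 4.** *Assume the hypotheses of Lemma 3, and let $c$ satisfy $\Psi(c)\le2\Psi$. Some single run, or some pair $\{(x,N),(c,N)\}$, is a design $D^\circ$ with $|D^\circ|\le B\omega$ and*
$$\frac{G(D^\circ;c)}{|D^\circ|}\ge2\lambda\Psi,\qquad\lambda\triangleq\frac{c_2}{L^{13}B\omega},$$
*where $c_2\in(0,1]$ depends only on $\sigma$.*

*Proof.* Define
$$\psi_x=\phi_x-\phi_c,\qquad w_x=\frac{p(x)}{\max\{|\psi_x|,\Psi\}},\qquad M=\sum_xw_x\psi_x\psi_x^\top,$$
and put $Q(D)=\sum_xw_x|\Pi_D\psi_x|^2$. Since $d^D(x,c)^2=|\psi_x|^2-|\Pi_D\psi_x|^2$, every design satisfies $G(D;c)\ge Q(D)/2$.

Let $D$ be the design from Lemma 3. We have $\sum_xp(x)\max\{|\psi_x|,\Psi\}\le3\Psi$. The Cauchy–Schwarz inequality therefore gives
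$$Q(D)\ge q\triangleq c_1^2L^{-6}\Psi/3.$$

Let $(x_i,\ell_i)$ be the runs in $D$. Their information matrices $J_i=\sigma^{-2}\sum_{n\le\ell_i}\phi_{x_i,n}\phi_{x_i,n}^\top$ satisfy $\operatorname{tr}J_i\le\ell_i/\sigma^2$. With $J=\sum_iJ_i$, Gaussian conditioning gives
$$Q(D)=\operatorname{tr}\big(M[I-(I+J)^{-1}]\big).$$

Obtain $J_i^-$ from $J_i$ by setting all eigenvalues above $\omega/\sigma^2$ to zero. Put $J^-=\sum_iJ_i^-$ and
$$E=(I+J^-)^{-1}-(I+J)^{-1}.$$
Then $0\preceq E\preceq I$ and $\operatorname{rank}E\le\operatorname{rank}(J-J^-)\le B/\omega$. Also $I-(I+J^-)^{-1}\preceq J^-$. Consequently,
$$q\le\operatorname{tr}(MJ^-)+\operatorname{tr}(ME).$$

*Case 1: $\operatorname{tr}(MJ^-)\ge q/2$.* Comparing eigenvalues shows that
$$J_i^-\preceq(1+\omega/\sigma^2)\,[I-(I+J_i)^{-1}].$$
Since $\sum_i\ell_i\le B$, some single run satisfies
$$\frac{Q(\{(x_i,\ell_i)\})}{\ell_i}\ge\frac{q}{2B(1+\omega/\sigma^2)}.$$
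This suffices because $\omega\ge1$.

*Case 2: $\operatorname{tr}(ME)\ge q/2$.* If $\omega=\min\{B,N\}$, no eigenvalue was removed and $E=0$. We must therefore have $\omega=\sqrt N/\varepsilon<B$.

By the Cauchy–Schwarz inequality and $\operatorname{tr}E^2\le B/\omega$,
$$\sum_xw_x\,\psi_x^\top M\psi_x=\operatorname{tr}M^2\ge\frac{q^2\omega}{4B}.$$
Since $\sum_xw_x\le1/\Psi$, some $x$ has $\psi_x^\top M\psi_x\ge\Psi q^2\omega/(4B)$.

Take $D^\circ=\{(x,N),(c,N)\}$, which costs $2N=2\varepsilon^2\omega^2\le B\omega$. The difference of its two final observations measures $\langle\psi_x,\theta\rangle$ with noise variance $2\sigma^2$. Thus
$$\frac{Q(D^\circ)}{|D^\circ|}\ge\frac{\psi_x^\top M\psi_x}{2N(4+2\sigma^2)}\ge\frac{\Psi}{8(4+2\sigma^2)B\omega}\cdot\frac{q^2}{\varepsilon^2}.$$
Finally, $\Psi\ge\varepsilon/(4\Lambda)$ implies that $q^2/\varepsilon^2$ is at least an absolute constant times $L^{-13}$. □

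### A.4. Putting Things Together

Choose $C_0$ large enough that $C_0\ge10^4c_0^2$, $T\ge2B\omega$ and $\lambda T\ge\Lambda^2$. Let $\mathcal H_t$ contain the history before $D_t$ is executed, including the posterior samples used to select it. Given the data, these samples are independent of $f$.

Fix a policy with budget $B$ and regret $r$. Let $\varrho(f)$ be its expected regret given $f$, when it is run from the beginning with fresh noise. Then $r_t=\mathbb E[\varrho(f)\mid\mathcal H_t]$ is its regret under the current posterior. This is a nonnegative martingale with mean $r$.

Let
$$S_t=\mathbb E[F(x^*)\mid\mathcal H_t]-\max_x\mathbb E[F(x)\mid\mathcal H_t].$$
This is a supermartingale, and it is bounded by $\sqrt{2\log|\mathcal X|}\le|\mathcal X|$.

Put $\xi=\varepsilon/T$. Let $\tau$ be the first $t$ at which one of the following holds:

- (a) $\Psi_t\le10^4\Lambda r_t+\varepsilon/(4\Lambda)$;
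- (b) $\|\hat p_t-p_t\|_1>\xi$;
- (c) the loop has ended.

The stopping time $\tau$ is bounded, so the regret of BO-RR is at most $\mathbb ES_\tau$.

For $t<\tau$, every estimated radius and gain has error at most $2\xi$. Moreover, $8\xi\le\lambda\Psi_t$, so $\Psi_t(c_t)\le\Psi_t+4\xi\le2\Psi_t$. Lemma 4 applies, and its design is available to the algorithm. Hence
$$G_t(D_t;c_t)\ge|D_t|(2\lambda\Psi_t-2\xi)-2\xi.$$
The metric $d_{t+1}$ is $\mathcal H_t$-measurable, and $\mathbb E[p_{t+1}\mid\mathcal H_t]=p_t$. Keeping the anchor $c_t$ therefore gives
$$\mathbb E[\Psi_{t+1}\mid\mathcal H_t]\le\Psi_t(c_t)-G_t(D_t;c_t)\le(1-\lambda|D_t|)\Psi_t.$$
It follows that $\Psi_t\exp(\lambda\sum_{i<t}|D_i|)$, stopped at $\tau$, is a supermartingale. In particular,
$$\mathbb E[\Psi_\tau\mathbf 1_{\text{(c)}}]\le2e^{-\lambda T/2}\le\zeta.$$

The sample size in Algorithm 1 ensures that $\mathbb E\|\hat p_t-p_t\|_1\le\sqrt{|\mathcal X|}\,(2|\mathcal X|T/\varepsilon)^{-2}$. There are at most $T$ iterations. By Markov's inequality and a union bound, (b) occurs with probability at most $\varepsilon/(4|\mathcal X|)$.

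Use (2) in cases (a) and (c), and $S_\tau\le|\mathcal X|$ in case (b). We obtain
$$\mathbb ES_\tau\le10^4\Lambda^2r+\varepsilon/4+\varepsilon/4+(\Lambda+1)\zeta\le C_0Lr+\varepsilon.$$
Taking the infimum over policies proves Theorem 1. □

## B. Proofs of Theorems 2 and 3

Let $m\to\infty$ be the size of the problem from which we reduce, and put $h=\lceil\log_2m\rceil$. Each reduction has a large integer parameter $a$, which is fixed before $m$ grows. We write $\mathrm{poly}(h)$ for a power of $h$ whose exponent does not depend on $a$. Set
$$\nu\triangleq\varepsilon h^2,\qquad R\triangleq h^{4C+28}.$$
Both reductions have $L\le h^2$ and $\varepsilon\ge h^{-O(1)}$.

### B.1. A Common Lower Bound on Regret

Each prior has $K\ge2$ *candidates*. The curve of candidate $j$ is zero before epoch $N$, and
$$F(j)=3/4+\nu u_j,$$
where the $u_j$ are independent standard normal variables. All other configurations are called *probes*. Let $v_j(D)$ be the reduction in the variance of $u_j$ obtained by observing $D$.

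Lemma 3 lets us exclude adaptive policies by examining only fixed designs.

**Lemma 5.** *Suppose that:*

1. *$x^*$ is a probe with probability at most $1/m$;*
2. *$d(j,c)\ge\nu$ for every candidate $j$ and every configuration $c\ne j$;*
3. *$K^{-1}\sum_jv_j(D)=o(L^{-6})$, uniformly over $|D|\le T$.*

*Then, for large $m$, every policy with budget $T$ has regret at least $10\varepsilon$.*

*Proof.* Each candidate equals $x^*$ with probability at most $1/K$. Hence $\Psi\ge(1-1/K-1/m)\nu\ge\nu/3$. For every $|D|\le T$,
$$\mathbb E|\Pi_D\phi_{x^*}|\le\frac\nu K\sum_j\sqrt{v_j(D)}+\frac1m=o(L^{-3}\Psi).$$
Apply Lemma 3 with budget $T$ and $\phi_0=0$. Every policy has regret greater than $\Psi/(10^4\Lambda)\ge\varepsilon h/(3\cdot10^4c_0)$. □

For the opposite direction, suppose that a design estimates every $u_j$ with a centered Gaussian error of standard deviation at most $\varsigma$. Suppose also that $x^*$ is a probe with probability at most $e^{-h^3}$. In both constructions, $\max F-\min F$ has second moment $O(L)$. Recommending the candidate with the largest estimate therefore has regret at most
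$$2\nu\varsigma\sqrt{2\log(2K)}+1/m.\tag{6}$$

### B.2. Upper and Lower Bounds for the Planted Clique Instances

We first apply a randomized graph product, following Manurangsi et al. (2021). Put $k=2h^4+2$.

**Lemma 6.** *An $m$-vertex graph can be mapped, in randomized time $m^{O(\log\log m)}$, to a graph $H$ with the following properties. Each holds with probability $1-o(1)$.*

1. *In the planted case of Assumption 1, $H$ contains a $k$-clique.*
2. *In the unplanted case, for any fixed power $q$ of $h$, every nonempty subgraph of $H$ on at most $q$ vertices has a vertex of degree at most $h$.*

*Proof.* Put $b=\lceil\log_2h\rceil$. The vertices of $H$ are $V=\lceil2km^{(1-\gamma)b}\rceil$ independent uniform $b$-tuples of input vertices. Two tuples are adjacent if their entries together form a clique. In the planted case, the expected number of tuples inside the planted clique is at least $2k$. A Chernoff bound proves the first claim.

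For the second claim, consider $i\le q$ tuples. Each entry repeats an earlier entry with conditional probability at most $qb/m$. The probability that some $i$ tuples contain fewer than $\gamma bi/2$ distinct entries is therefore at most
$$\big[V\,2^b(qb/m)^{(1-\gamma/2)b}\big]^i=m^{-(\gamma/2-o(1))bi}.$$
This sums to $o(1)$ over $i$. Fix tuples for which no such event occurs.

Suppose that a subgraph on $i\le q$ vertices has minimum degree greater than $h$. Choose $h$ neighbors of each of its vertices. The number of possible choices of vertices and neighbors is at most $(Vq^h)^i=2^{O(bhi)}$.

Any such choice involves at least $\gamma bi/2$ input vertices. Each of them must be adjacent to at least $\gamma bh/2-1\ge\gamma bh/4$ specified input vertices. The choice thus requires at least $\gamma^2b^2hi/16$ specified edges, and it occurs with probability at most $2^{-\gamma^2b^2hi/16}$. Since $b\to\infty$, a union bound finishes the proof. □

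Next we turn density into linear dependence, as in real Tanner codes (Guruswami et al., 2010). Give each vertex $v$ of $H$ an independent uniform vector $g_v\in\{\pm h^{-2}\}^{h^4}$. These are unit vectors. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\langle g_v,g_{v'}\rangle|\le1/(4h)\quad\text{for all }v\ne v'.\tag{7}$$
For an edge $e=\{v,v'\}$, define a vector $z_e$ with one block of $h^4$ coordinates for each vertex. Its $v$-block is $g_{v'}$, its $v'$-block is $g_v$, and its other blocks are zero.

**Lemma 7.** *Suppose that (7) and the second conclusion of Lemma 6 hold. If $w$ is supported on $i\le q/2$ edges, then*
$$\|w\|_1^2\le8h^2i\,\Big|\sum_ew_ez_e\Big|^2.$$

*Proof.* Repeatedly remove a vertex of degree at most $h$ from the support graph, and direct its remaining edges away from it. Every vertex then has outdegree at most $h$.

Let $y_v$ be the $v$-block of $\sum_ew_ez_e$. For an edge $e$ directed from $v$ to $v'$, take the inner product of $y_v$ with $g_{v'}$. By (7),
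$$|w_e|\le|y_v|+\frac1{4h}\sum_{e'\ni v}|w_{e'}|.$$
Summing over $e$ gives $\|w\|_1\le h\sum_v|y_v|+\|w\|_1/2$. At most $2i$ blocks are nonzero, so the Cauchy–Schwarz inequality proves the claim. □

**The prior.** Put $N=h^a$, with $B,\varepsilon,\omega,T$ as in Theorem 2. Define
$$K=\lfloor B/\omega\rfloor+1,\qquad s=\lfloor\omega/(2k^2R)\rfloor.$$
We have $\omega\ge N^{\min\{\alpha,1/2\}}$. For large $a$, it follows that $s\ge\omega/\mathrm{poly}(h)\ge1$ and $\nu\le h^{-2}$.

Draw coefficients $c_e$ independently and uniformly from $[-1,1]$. They are part of the description of the prior. For each candidate $j$, let $\xi_j$ be an independent standard Gaussian vector. For each edge $e$, put
$$W_{j,e}=\langle z_e,\xi_j\rangle+c_eu_j/\sqrt s.$$
Probe $(j,e)$ has value zero for its first $s$ epochs, and value $1/4+h^{-2}W_{j,e}$ afterwards.

All variances are at most one. Also $|\mathcal X|=m^{O(\log\log m)}$, so $L\le h^2$. Except with probability $e^{-h^3}$, all the quantities $|\nu u_j|$ and $|h^{-2}W_{j,e}|$ are less than $1/4$. On this event, all curves are nondecreasing and lie in $[0,1]$, and $x^*$ is a candidate.

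Every probe's final value has a component of variance $2h^{-4}\ge\nu^2$ that is independent of the candidates. The first two conditions of Lemma 5 therefore hold.

**The planted case.** A $k$-clique has $\binom k2>kh^4$ edges, and their vectors lie in a space of dimension $kh^4$. Hence some unit vector $w$, supported on these edges and chosen independently of the coefficients $c_e$, satisfies $\sum_ew_ez_e=0$.

Some coordinate of $w$ has magnitude at least $1/k$. The density of $\sum_ew_ec_e$ is thus at most $k/2$, and $|\sum_ew_ec_e|\ge k^{-2}$ with probability at least $1-1/k$. Moreover,
$$\sum_ew_eW_{j,e}=\frac{u_j}{\sqrt s}\sum_ew_ec_e.$$

For every $j$ and every clique edge $e$, run probe $(j,e)$ for $2s\le N$ epochs, and repeat this $R$ times. The total cost is at most $Kk^2Rs\le B$. Each $W_{j,e}$ is estimated with an independent error of variance $\sigma^2h^4/(sR)$. The identity above then estimates $u_j$ with $\varsigma\le\sigma h^2k^2/\sqrt R$. By (6),
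$$S^*(B)\le O(\varepsilon h^{-2C-1})+1/m\le\varepsilon L^{-C}.$$

**The unplanted case.** Choose $q\ge2T$ to be a fixed power of $h$. Suppose that a design spends $T_j$ epochs on candidate $j$ and its probes. Observations for other candidates are independent of this block.

At most $T_j/s$ of these probes are trained beyond epoch $s$. Even if their values are revealed exactly, they increase the precision of $u_j$ by at most
$$\sup_w\frac{(\sum_ew_ec_e)^2}{s\,|\sum_ew_ez_e|^2}\le\frac{8h^2T_j}{s^2}.$$
Here $w$ ranges over nonzero vectors supported on those probes, and the inequality follows from Lemma 7. Complete runs of candidate $j$ add at most $\nu^2T_j/(\sigma^2N)$ to the precision.

The variance reduction $v_j$ is at most the increase in precision. Using $K\ge B/\omega$ and $\varepsilon^2/N\le\omega^{-2}$, we obtain
$$\frac1K\sum_jv_j\le\mathrm{poly}(h)\,\frac{T}{K\omega^2}\le\mathrm{poly}(h)\,\omega^{-\delta}.$$
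For large $a$, this is at most $h^{-13}=o(L^{-6})$. By Lemma 5, every policy with budget $T$ has regret at least $10\varepsilon$.

### B.3. Upper and Lower Bounds for the Label Cover Instances

A projection game is a bipartite multigraph with a map $\pi_e$ from left labels to right labels on each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. The value of the game is the largest fraction of edges that one labeling satisfies.

We use the following theorem of Dinur & Steurer (2014). For every constant $A$, it is NP-hard to distinguish value one from value at most $(\log m)^{-A}$, for games of size $m$ with alphabets of size at most $m$. Our reduction combines the linear encoding idea of Arora et al. (1997) with random sparsification as in Laekhanukit (2014).

Put $q=h^a$, $\Delta=qh^{10}$ and $\beta=h^{-8}$. Take a game with $E$ edges whose value is either one or at most $q^{-3}$.

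**Sparsification.** Replace each vertex by as many copies as its degree, giving $2E$ copies. Draw $K=\Delta E$ constraints independently. Each consists of a uniform edge and a uniform copy of each endpoint. With probability $1-o(1)$, every copy lies in at most $2\Delta$ constraints.

Assign a list of at most $q$ labels to each copy. Call a constraint *covered* if its two lists contain a satisfying pair. In the low-value case, a random constraint is covered with probability at most $q^2q^{-3}=1/q$. To see this, label each original vertex by choosing a random copy and then a random entry of that copy's list.

For fixed lists and $a\ge9$, a Chernoff bound shows that more than $\beta K$ constraints are covered with probability at most $2^{-\beta K}=2^{-Eqh^2}$. There are at most $(m+1)^{2Eq}$ assignments of lists. With probability $1-o(1)$, none of them covers more than $\beta K$ constraints.

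**The prior.** Set $N=4\Delta^2+1$, $\varepsilon=h^{-4}$ and $B=2ENR$, with $T$ as in Theorem 3. There is one candidate for each constraint $j$. Let $\pi_j$ be its projection, and introduce an independent standard normal variable $\xi_{j,b}$ for each right label $b$.

There is one probe for each copy and each of its labels. Its curve is zero for $2\Delta^2$ epochs. It then has a segment of $\Delta$ epochs for each incident constraint $j$, with value

- $(\xi_{j,\pi_j(l)}+u_j/\sqrt\Delta)/2$ for a left copy with label $l$;
- $\xi_{j,b}/2$ for a right copy with label $b$.

The rest of the curve, including epoch $N$, is zero. Here $L=O(h)$, and $x^*$ is a probe with probability at most $e^{-h^3}$. The first two conditions of Lemma 5 hold.

**Value one.** For each copy, run the probe of a satisfying labeling to completion $R$ times. This costs $B$ epochs. Subtracting the two segment averages for constraint $j$ cancels $\xi_{j,b}$, and estimates $u_j$ with $\varsigma^2=8\sigma^2/R$. By (6), $S^*(B)\le\varepsilon L^{-C}$.

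**Low value.** Consider a design of cost at most $T$. The number of probes trained beyond their initial zero segment is at most
$$3T/N\le E\,q\,\mathrm{poly}(h)\,N^{-\delta}\le\beta Eq,$$
provided that $a$ is large. These probes define a list of labels at each copy. We set aside three kinds of constraints:

- At most $\beta E$ copies have lists longer than $q$. They meet at most $2\beta K$ constraints.
- At most $\beta K$ of the other constraints are covered.
- At most $T/N\le\beta K$ constraints have their candidate trained to completion.

For each remaining constraint, $u_j$ appears in at most $q$ distinct observed quantities $\xi_{j,b}+u_j/\sqrt\Delta$. None of the corresponding $\xi_{j,b}$ is observed separately. Hence $v_j\le q/\Delta\le\beta$.

It follows that $K^{-1}\sum_jv_j\le5\beta=o(L^{-6})$. By Lemma 5, every policy with budget $T$ has regret at least $10\varepsilon$.

### B.4. Putting Things Together

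Suppose that a polynomial-time algorithm violates the conclusion of Theorem 2 or Theorem 3. Apply the corresponding reduction for large $m$. With probability $1-o(1)$ over the reduction, the algorithm has regret at most $2\varepsilon$ in the planted or value-one case. In the other case, it has regret at least $10\varepsilon$.

Simulate the algorithm on $m$ independent draws from the constructed prior, and accept if the average regret is at most $5\varepsilon$. This average has variance $O(L/m)=o(\varepsilon^2)$. The test is therefore correct with probability $1-o(1)$.

For Section B.2, the total running time is $m^{O(\log\log m)}$, which contradicts Assumption 1. For Section B.3, it is polynomial in $m$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. This proves both theorems. □
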